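# A Converse to the Ellipsoid Law for Exact Wasserstein Proximal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein proximal step from an elliptical law reduces without loss to an update of mean and covariance when each member of the family minimizes the energy on its mean–covariance fiber. Among regular internal energies, this property is known to single out Shannon and power entropies. We ask which pair interactions can be added.

Let $d\ge2$. We allow any convex, differentiable internal energy and any even, locally integrable kernel of at most quadratic growth. The generator may be any radial density that is locally bounded above and below on an open ball, possibly all of $\mathbb R^d$, and vanishes outside it. We prove that if the kernel is not quadratic, fiberwise minimality on one open cone of covariances ties all three objects to a single exponent $s\in(d-4,d)$. Up to a quadratic, the kernel is homogeneous of degree $-s$, with a logarithm allowed at $s=0$, and its Fourier transform is nonnegative away from the origin. The generator is the Barenblatt profile of exponent $1-(d-s)/2$. The internal energy is trivial or one specific power $m>2$. These conditions are also sufficient when $s\le5$ or the kernel is radial. Within this class, the classification is therefore complete for $2\le d\le5$, and for radial kernels in every $d\ge2$.

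## 1 Introduction

The standard free energy of optimal transport has an internal term, an external potential, and a pair interaction. With a quadratic potential $V$, its proximal step from $\rho_0$ is

$$\inf_\rho\Big\{\mathcal F(\rho)+\int V\rho+\frac{W_2^2(\rho,\rho_0)}{2\tau}\Big\},\qquad \mathcal F(\rho)=\int\Phi(\rho)+\frac12I_K(\rho),\tag{1}$$

where $I_K(f)=\iint K(x-y)f(x)f(y)\,dx\,dy$.

Anonymous (2026) isolates a mechanism that makes (1) finite-dimensional for every $\tau$: one law on each mean–covariance fiber minimizes both energy and transport cost. For $K=0$, that paper shows that the mechanism forces $\Phi$ to be a Shannon or power entropy. Its proof reads the generator off a pointwise Euler–Lagrange equation. With an interaction, that equation becomes a convolution equation on the support, in which the kernel, the generator and the nonlinearity are all unknown. Our question is:

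> *Which pair interactions, alone or together with diffusion, admit an exactly solvable elliptical family?*

One might expect the freedom in $K$ to compensate for a mismatched $\Phi$. Such compensation does occur on the line. We show that in higher dimensions an arbitrarily small range of anisotropy, present at all scales, rules it out.

Section 2 describes the exact branches. Section 3 proves that there are no others in the stated class. Section 4 treats the weaker condition of zero first-order defect, and Section 5 tests the hypotheses.

**Main contributions.** All statements assume $d\ge2$ and Assumption 1 below.

- **Exactness determines kernel, generator and diffusion together.** For a nonquadratic kernel, all three belong to one matched branch (Theorem 2). No homogeneity, isotropy, continuity or sign condition is assumed of the kernel.
- **The classification is an equivalence for $d\le5$ and for radial kernels** (Corollary 1). In every dimension $d\ge2$, Shannon entropy and the powers $m\le2$ admit only quadratic interactions.
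- **Zero defect is already restrictive.** It leaves at most two homogeneous terms in the kernel, besides a quadratic (Proposition 1). Exactness removes the more singular one through a condition at the edge of the support.

**Relation to prior work.** The closest rigidity result is Theorem 3 of Anonymous (2026), which concerns $K=0$. The forward mechanism rests on Gelbrich (1990), and appears for Gaussians as Lavenant's criterion in Peyré (2025).

For isotropic Riesz kernels, Barenblatt profiles appear in Caffarelli and Vázquez (2011) and Biler et al. (2015). The *ellipsoid law* says that suitable anisotropic homogeneous kernels under quadratic confinement have affine images of these profiles as ground states (Carrillo et al., 2020; Carrillo and Shu, 2024). Frank et al. (2025) prove it for $s\in[d-3,d)\cap(0,5]$. These works start from a homogeneous kernel. The classical converses of Newton's ellipsoid theorem fix the Coulomb kernel and recover the shape (Dive, 1931; DiBenedetto and Friedman, 1986). We start from ellipsoidal minimizers of unknown profile and recover the energy. We know of no earlier converse in this direction.

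## 2 Exact Reduction with a Pair Interaction

Throughout, a *quadratic* is a polynomial of degree at most two. We set $\mathcal F(\rho)=+\infty$ unless $\rho$ is a probability density with finite second moment for which both integrals in $\mathcal F$ converge absolutely.

**Assumption 1.**

- $\Phi$ is convex and continuous on $[0,\infty)$, is $C^1$ on $(0,\infty)$, and has $\Phi(0)=0$. The choice $\Phi=0$ is allowed.
- $K$ is even and locally integrable, and $|K(x)|\le C|x|^2$ for $|x|\ge1$.
- The generator $q$ is a radial probability density with identity covariance. For some $R\in(0,\infty]$, it is locally bounded above and away from zero on $B_R=\{|x|<R\}$, and vanishes outside $B_R$.

Write $q_\Sigma$ for the law of $\Sigma^{1/2}X$ with $X\sim q$.

**Definition 1 (Exactness).** The triple $(\Phi,K,q)$ is *exact on* a set $\mathcal C$ of positive definite matrices if, for each $\Sigma\in\mathcal C$, the law $q_\Sigma$ has finite energy and minimizes $\mathcal F$ among centered laws of covariance $\Sigma$. It is *exact* if this holds for all $\Sigma\succ0$.

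**Interpretation.** The energy is translation invariant, a quadratic potential is constant on fibers, and elliptical families attain Gelbrich's bound. By Theorem 1 of Anonymous (2026), exactness is therefore that paper's all-step fiberwise exactness on nondegenerate fibers. If $\rho_0$ is the family member with mean $\bar x_0$ and covariance $\Sigma_0$, then for every $\tau>0$ the infimum (1) equals

$$\inf_{\bar x,\ \Sigma\succ0}\Big\{\mathcal F(q_\Sigma)+V(\bar x)+\tfrac12\operatorname{tr}(\nabla^2V\,\Sigma)+\frac{|\bar x-\bar x_0|^2+d_B^2(\Sigma,\Sigma_0)}{2\tau}\Big\},\tag{2}$$

where $d_B$ is the Bures distance. A quadratic kernel contributes a constant on each fiber, so it leads back to the problem with $K=0$.

### 2.1 The matched branches

For $-2<s<d$, a *homogeneous kernel of order $s$* is a function $K_s(x)=|x|^{-s}\Omega(x/|x|)$ with $\Omega$ even and bounded. When $s=0$, a multiple of $\log|x|$ may be added. The kernel is *repulsive* if its Fourier transform is a nonnegative measure on $\mathbb R^d\setminus\{0\}$. The basic example is the Riesz kernel

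$$k_s(x)=\Gamma(s/2)\,(|x|^{-s}-1),\qquad k_0(x)=-2\log|x|.$$

**Definition 2 (Matched triple).** Let $d-4<s<d$ and $a=1-(d-s)/2\in(-1,1)$. The triple $(\Phi,K,q)$ is *matched of order $s$* if:

1. $K=K_s+x^\top Tx+\mathrm{const}$ almost everywhere, with $T$ symmetric and $K_s$ a repulsive homogeneous kernel of order $s$;
2. $q(x)\propto\big(1-|x|^2/(s+4)\big)_+^{a}$;
3. $\Phi$ is linear if $s\le d-2$, and $\Phi(t)=\ell t+\kappa t^{1+1/a}$ with $\kappa\ge0$ if $s>d-2$.

**Theorem 1 (Exact branches).** *Let $d\ge2$. A matched triple of order $s$ is exact if $s\le5$. For every $s\in(d-4,d)$, it is also exact if $K_s$ is a finite positive combination of kernels $k_s(Mx)$ with $M$ invertible. In both cases*

$$\mathcal F(q_\Sigma)=C_0+\kappa C_1(\det\Sigma)^{-1/(2a)}+C_2\int_{\mathbb S^{d-1}}K_s(\Sigma^{1/2}\theta)\,d\theta+\operatorname{tr}(T\Sigma),\tag{3}$$

*where $C_1,C_2>0$ and the determinant term is absent for $s\le d-2$.*

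For pure interactions, Theorem 1 is a form of the ellipsoid law, and we do not claim its mechanism as new. Appendix A.2 proves it in the generality needed to complete the classification.

## 3 Main Rigidity Theorem: Exactness Forces a Matched Triple

An *open cone* of covariances is a nonempty open set of positive definite matrices that is stable under multiplication by positive scalars. The matrices of condition number below $1+\varepsilon$ form one.

**Theorem 2 (Rigidity).** *Let $d\ge2$, let Assumption 1 hold, and suppose that $K$ is not almost everywhere equal to a quadratic. If $(\Phi,K,q)$ is exact on an open cone of covariances, then it is matched of some order $s\in(d-4,d)$.*

**Corollary 1 (Classification).** *Let $d\ge2$, let Assumption 1 hold, and let $K$ be nonquadratic. Suppose that $d\le5$ or that $K$ is radial. Then exactness, exactness on some open cone, and being matched are equivalent.*

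For $d\le5$ the corollary follows from $s<d$. For radial $K$, averaging over rotations lets us take $K_s$ to be a positive multiple of $k_s$, up to a constant.

In particular, a nonquadratic interaction is never exact with a generator of full support. A power entropy of exponent $m$ accepts one only if $m>2$, and then only at the order

$$s=d-2+\frac2{m-1}.$$

For example, cubic entropy pairs with $|x|^{1-d}$, in any proportion.

**Why the theorem is rigid.** Pull the Euler–Lagrange equation back from an ellipsoid to the ball. The diffusion term is radial, and the Lagrange multiplier contains only spherical harmonics of degree at most two. The component of degree four thus involves neither of them.

As the size of the ellipsoid varies, this component becomes a multiplicative convolution equation for the kernel. Its solutions are built from powers $|x|^{-s}$, and each admissible exponent determines $q$ through an Abel equation. Varying the shape then carries the conclusion from degree four to all other degrees. Only at that stage do we return to the radial component, which determines $\Phi$.

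## 4 Zero Defect: What the Interior Equation Alone Forces

The solvability defect of Anonymous (2026) is the size of the component of the Wasserstein gradient normal to the family. Tangent fields of an elliptical family are gradients of quadratics. With the gradient computed inside the support, the defect at $q_\Sigma$ vanishes precisely when

$$\Phi'(q_\Sigma)+K*q_\Sigma\quad\text{agrees a.e. with a quadratic on }\Sigma^{1/2}B_R.\tag{4}$$

**Proposition 1 (Rigidity of zero defect).** *Let $d\ge2$, let Assumption 1 hold, and let $K$ be nonquadratic. Suppose that (4) holds on an open cone. Then $R<\infty$ and, with $u=|x|^2/R^2$, one of the following holds:*

1. *$q\propto(1-u)_+^a$ with $-1<a<1$, and $K=K_s+K_{s+2}+\text{quadratic}$, where $s=d-2+2a$. The term $K_{s+2}$ is absent if $a\ge0$.*
2. *$q\propto(1-u)_+^a\,(1+c(1-u))$ with $-1<a<0$ and $c\ne0$, and $K=K_{d+2a}+\text{quadratic}$.*

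*The subscripts denote homogeneous kernels of those orders, not necessarily repulsive.*

The extra exponent does occur. Take $\Phi=0$, $K=|x|^{-\sigma}$ with $d-2<\sigma<d$, and $q\propto(1-u)_+^{-(d-\sigma)/2}$. By Lemma 1 below, the potential of every $q_\Sigma$ is constant inside its support. The defect thus vanishes along the whole family, although Theorem 2 shows that the family is not exact.

## 5 What the Hypotheses Exclude

**Anisotropy is needed, and so is $d\ge2$.** Take $\Phi(t)=t\log t$ and $K=-\log|x|$. The unique minimizer of $\mathcal F+\int|x|^2\rho$ is the usual thermal equilibrium measure, which is radial, continuous and positive. It minimizes $\mathcal F$ on its own fiber. A dilation changes $\mathcal F$ by an additive constant, so all its dilates do the same. This unmatched triple is exact on the ray $\{\lambda I:\lambda>0\}$. For $d=1$ that ray contains every covariance, and the generator is the Gauss–Wigner crossover law of Allez et al. (2012).

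**An open set of covariances is not enough.** Let $q$ be a positive radial Schwartz density whose Fourier transform has compact support. A normalization of $\psi^2*\psi^2$, with $\psi$ real, radial and band-limited, will do. Take $\Phi=0$ and $K(x)=\cos(\xi\cdot x)$, so that $\mathcal F(\rho)=\frac12|\hat\rho(\xi)|^2$. For large $|\xi|$ this vanishes at every $q_\Sigma$ with $\Sigma\succ I/2$. The triple is exact on that open set, but is not matched.

## 6 Conclusion

In dimension at least two and under Assumption 1, adding a nonquadratic interaction produces no exact elliptical families beyond the matched branches. Diffusion and interaction cannot correct each other's mismatch: both must select the same Barenblatt profile. Homogeneity of the kernel, which is a hypothesis of the ellipsoid law, is here a consequence of exactness.

## Limitations

For $d\ge6$ and $s>5$, we prove necessity but do not decide which general anisotropic matched kernels are exact. Assumption 1 excludes singular generators, annular supports, and distributional kernels such as that of $\int|\nabla\rho|^2$. The results classify the fiberwise mechanism, and do not address agreement of the two proximal problems at a single step size.

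## A Complete Proofs

For invertible $A$, put $K_A(x)=K(Ax)$ and $\Phi_A(t)=|\det A|\,\Phi(t/|\det A|)$. Then

$$\mathcal F_A(\rho):=\mathcal F(A_\#\rho)=\int\Phi_A(\rho)+\tfrac12I_{K_A}(\rho).$$

Exactness at $AA^\top$ means that $q$ minimizes $\mathcal F_A$ on its own fiber. All our conditions on $(\Phi,K)$ are stable under this substitution. When $R<\infty$, we dilate $q$ so that $R=1$, and write $B=B_1$ and $q(x)=g(|x|^2)$.

A test function is *neutral* if it annihilates all quadratics. A distribution on an open set that annihilates all neutral test functions is a quadratic there.

We always set $\beta=(d-s)/2$. For $\operatorname{Re}\beta>0$, define

$$G_\beta(u)=\frac1{\Gamma(\beta)}\int_u^\infty(v-u)^{\beta-1}g(v)\,dv.$$

Such Abel integrals are injective on integrable functions on a bounded interval, and

$$g=(1-u)_+^a\quad\Longrightarrow\quad G_\beta=\frac{\Gamma(a+1)}{\Gamma(a+\beta+1)}(1-u)_+^{a+\beta}.\tag{5}$$

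Reducing radial Riesz potentials to Abel integrals is classical; see Rubin (1996).

### A.1 Potentials of elliptical densities

**Lemma 1.** *Let $d\ge1$, $0<s<d$, $g\ge0$, and $N=M^\top M\succ0$. Put $Q_t(x)=x^\top tN(I+tN)^{-1}x$, so that $Q_t(x)\le|x|^2$. Then*

$$\Gamma(s/2)\,(|M\cdot|^{-s}*q)(x)=\pi^{d/2}\int_0^\infty\frac{t^{s/2-1}\,G_\beta(Q_t(x))}{\sqrt{\det(I+tN)}}\,dt.\tag{6}$$

*Proof.* For $g=e^{-\lambda u}$ we have $G_\beta=\lambda^{-\beta}g$. Insert

$$\Gamma(s/2)|Mx|^{-s}=\lambda^{s/2}\int_0^\infty t^{s/2-1}e^{-\lambda t\,x^\top Nx}\,dt$$

and convolve the two Gaussians. This gives (6). For fixed $x$, each side of (6) integrates $g$ against a positive measure on $[0,\infty)$. The two measures have the same Laplace transform, so they coincide. ∎

The potential is therefore bounded if $G_\beta$ is bounded. It is quadratic on $B$ if $G_\beta$ is affine on $[0,1)$, and constant on $B$ if $G_\beta$ is constant there.

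For $M=I$, the right side of (6) is $\pi^{d/2}\int_0^1v^{s/2-1}(1-v)^{\beta-1}G_\beta(v|x|^2)\,dv$. Let $f$ be radial with zero mass and absolutely convergent energy, and let $G_\beta[f]$ be the Abel integral of its profile. Fubini's theorem then gives

$$I_{k_s}(f)=C\int_0^\infty u^{s/2-1}\,G_\beta[f](u)^2\,du,\qquad C>0,\quad0<s<d.\tag{7}$$

We also need the Fourier form of a repulsive kernel $K_s$. Away from the origin, $\hat K_s$ is a nonnegative even measure, homogeneous of degree $s-d$. Hence there is a finite measure $\nu\ge0$ on the sphere such that

$$\int K_s\varphi=\int_{\mathbb S^{d-1}}\int_{\mathbb R}|r|^{s-1}\hat\varphi(r\omega)\,dr\,\nu(d\omega)\tag{8}$$

for every even Schwartz function $\varphi$ of zero mass. Indeed, the right side converges because $s>-2$. The two sides differ by $\int P\varphi$, where $P$ is an even polynomial without constant term. Scaling makes $P$ homogeneous of degree $-s<2$, so $P=0$.

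**Lemma 2.** *Let $K_s$ be as in Theorem 1, and let $q\propto(1-|x|^2)_+^{1-\beta}$. Then $K_s*q=P+D$, where $P$ is quadratic, $D\ge0$ a.e., and $D=0$ a.e. on $B$.*

*Proof. Riesz kernels.* By (5), $G_\beta$ is a positive multiple of $(1-u)_+=(1-u)+(u-1)_+$. For $s>0$, formula (6) gives the claim for $k_s(Mx)$, with $D$ a positive multiple of

$$\int_0^\infty t^{s/2-1}\det(I+tN)^{-1/2}\,(Q_t(x)-1)_+\,dt.$$

The integrand vanishes for small $t$, locally uniformly in $x$. After pairing with a neutral test function, both sides are thus analytic in $s$ on $(d-4,d)$. The claim extends to that whole interval.

*General kernels with $s\le5$.* We decompose into one-dimensional problems, as in Carrillo and Shu (2024). Put $b=(1-s)/2$. Every one-dimensional marginal of $q$ is a multiple of $p_s(y)=(1-y^2)_+^{1-b}$.

For $0<s<1$, the Fourier transform of $|y|^{-s}$ is $2^{1-s}\sqrt\pi\,\Gamma(b)\Gamma(s/2)^{-1}|r|^{s-1}$. Lemma 1 in dimension one therefore gives, for neutral $\varphi\in C_c^\infty(\mathbb R)$,

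$$\int_{\mathbb R}|r|^{s-1}\hat p_s\hat\varphi\,dr=\pi2^s\,\Gamma(2-b)\int\eta_s\varphi,\tag{9}$$

where

$$\eta_s(y)=\frac1{\Gamma(b)}\int_0^1v^{s/2-1}(1-v)^{b-1}(vy^2-1)_+\,dv.$$

This vanishes for $|y|<1$. For $|y|>1$, put $z=1-y^{-2}$. Euler's integral and Euler's transformation of the hypergeometric function give

$$\eta_s(y)=\frac{y^2z^{b+1}}{\Gamma(b+2)}\,{}_2F_1(b+\tfrac12,b;b+2;z)=|y|^{-s}\sum_{j\ge0}(j+1)\big(\tfrac32\big)_j\,\frac{z_+^{\,b+1+j}}{\Gamma(b+2+j)}.$$

The last expression is an entire family of distributions supported in $|y|\ge1$. Thus (9) extends analytically to all $s>-2$. Every term is a nonnegative measure when $b\ge-2$, that is, when $s\le5$. At $s=5$ the first term consists of point masses.

For $\varphi\in C_c^\infty(\mathbb R^d)$, let $\varphi_\omega$ be its marginal in direction $\omega$. If $\varphi$ is neutral, apply (8) to the even part of $q*\varphi$ and use (9):

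$$\int(K_s*q)\varphi=c\int\langle\eta_s,\varphi_\omega\rangle\,\nu(d\omega),\qquad c>0.$$

For arbitrary $\varphi$, the right side defines a nonnegative distribution $D$ that vanishes on $B$. It differs from the locally integrable function $K_s*q$ by a quadratic. ∎

### A.2 Proof of Theorem 1

By stability under $A$, it suffices to compare $q$ with a finite-energy density $\rho$ on its own fiber. The linear part of $\Phi$ and the quadratic part of $K$ contribute equally to both.

For the power term, $q^{1/a}$ is a positive multiple of $(1-|x|^2)_+$. Convexity and equality of second moments give

$$\int\rho^{1+1/a}-\int q^{1+1/a}\ge c\int(1-|x|^2)_+(\rho-q)=c\int(|x|^2-1)_+\rho\ge0.$$

For the interaction, first note that $|K_s|*q\le C(1+|x|^2)$. This is immediate for $s<0$ and follows from Lemma 1 for $s>0$. For $s=0$, use $|\log|x||\le C(|x|^{-1/2}+|x|)$ and Lemma 1. All integrals below therefore converge absolutely.

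Applying (8) to $f*f(-\cdot)$ shows that $I_{K_s}(f)\ge0$ for test functions $f$ of zero mass. Mollification extends this to bounded, compactly supported $f$. It then extends to $f=\rho-q$ by dominated convergence, after truncating both densities and renormalizing them. Lemma 2 now gives

$$\tfrac12I_{K_s}(\rho)-\tfrac12I_{K_s}(q)=\int D\rho+\tfrac12I_{K_s}(\rho-q)\ge0.$$

Formula (3) follows by scaling, since the difference of two independent samples from $q$ is radial. ∎

### A.3 Three rigidity lemmas

Let $\Pi_n$ be the projection onto spherical harmonics of degree $n$, applied on each centered sphere. It commutes with convolution by radial functions.

By a *module* we mean a complex vector space of even, locally integrable functions that are smooth off the origin. We require it to be stable under the vector fields $Mx\cdot\nabla$ on $\mathbb R^d\setminus\{0\}$, and under smoothly weighted averages over $O(d)$. The next proof uses the raising and lowering method familiar from representation theory (Howe and Tan, 1993).

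**Lemma 3 (Degree four detects the kernel).** *Let $\mathcal V$ be a module and $d\ge2$. If $\Pi_4\mathcal V=0$, then $\mathcal V$ consists of quadratics. If $\Pi_0\mathcal V=0$, then $\mathcal V=0$.*

*Proof.* The harmonics of degree $n$ form an irreducible complex representation of $O(d)$. Average against its matrix coefficients. This shows that if $w(r)$ is a radial coefficient of degree $n$ of some element of $\mathcal V$, then $w(r)Y(\theta)\in\mathcal V$ for every harmonic $Y$ of degree $n$.

It therefore suffices to study elements $v(u)z^n$ with $n$ even, $u=|x|^2$ and $z=x_1+ix_2$. We have

$$z\partial_{\bar z}(vz^n)=v'z^{n+2},\qquad\bar z\partial_z(vz^n)=v'\bar z^2z^n+nv\,\bar zz^{n-1}.\tag{10}$$

Suppose that $n\ge2$ and $\Pi_{n-2}\mathcal V=0$. Multiply the second expression by $\bar z^{n-2}$ and average over spheres. The mean of $|z|^{2j}$ on the unit sphere is $j!/(d/2)_j$, so

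$$uv'+(n-1+d/2)\,v=0.$$

Thus $vz^n$ is homogeneous of degree $2-n-d\le-d$. Local integrability forces $v=0$, so $\Pi_n\mathcal V=0$.

Induction proves the second assertion. If $\Pi_4\mathcal V=0$, it removes all degrees above four. The first identity in (10) then shows that $v$ is constant for $n=2$, and hence affine for $n=0$. ∎

For the next two lemmas, $q$ satisfies Assumption 1 and is dilated so that $R=1$. Let $Z$ be the set of complex $s$ with $-2\le\operatorname{Re}s<d$ such that

$$(H|x|^{-s-4})*q=0\ \text{ on }B\quad\text{for every homogeneous harmonic quartic }H.\tag{11}$$

**Lemma 4 (One exponent determines the generator).** *If $Z\neq\varnothing$, then $q$ has one of the two forms in Proposition 1. In the first form, $Z=\{d-2+2a\}$ for $a\ge0$ and $Z=\{d-2+2a,\ d+2a\}$ for $a<0$. In the second form, $Z=\{d+2a\}$. At each point of $Z$, the $s$-derivative of the left side of (11) does not vanish identically on $B$ when $H\ne0$.*

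*Proof.* Let $s\in Z$. Away from zero, the Fourier transform of $H|x|^{-s-4}$ is a nonzero multiple of $H(\xi)|\xi|^{s-d-4}$. These symbols have no common zero. Cutting the kernels off outside a neighborhood of the origin changes their convolutions with $q$ by smooth functions. Elliptic regularity therefore makes $q$ smooth on $B$. Hence $g$ and $G_\beta$ are smooth on $[0,1)$.

We claim that for such $g$, for $x\in B$, and for any $s$ with $-4<\operatorname{Re}s<d$,

$$(H|\cdot|^{-s-4}*q)(x)=\frac{\pi^{d/2}H(x)}{\Gamma(2+s/2)}\int_0^1v^{1+s/2}(1-v)^{\beta+1}G_\beta''(v|x|^2)\,dv.\tag{12}$$

The mean value property of $H$ gives

$$(He^{-t|\cdot|^2})*e^{-\lambda|\cdot|^2}=\Big(\frac\pi{t+\lambda}\Big)^{d/2}\Big(\frac\lambda{t+\lambda}\Big)^4H(x)\,e^{-t\lambda|x|^2/(t+\lambda)}.$$

Integrate against $t^{1+s/2}dt/\Gamma(2+s/2)$ and set $v=t/(t+\lambda)$. This proves (12) for $g=e^{-\lambda u}$. By uniqueness of the Laplace transform, exponentials span a dense subspace of the Schwartz space on $[0,\infty)$, so (12) holds on that space. Our $g$ is the sum of a Schwartz function and an integrable function supported in some $[u_0,1]$ with $u_0>|x|^2$. Both sides are $L^1$-continuous in the second summand, which proves the claim.

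By (11), (12) and injectivity of the Abel integral, $G_\beta$ is affine on $[0,1)$. It is nonzero because $g\ne0$. If $\operatorname{Re}\beta\ge1$, integrability of $g$ gives $G_\beta(u)=o\big((1-u)^{\operatorname{Re}\beta-1}\big)$ as $u\uparrow1$. Hence $\operatorname{Re}\beta<2$, and $G_\beta(1^-)=0$ unless $\operatorname{Re}\beta<1$. By (5) and injectivity,

$$g=c_0(1-u)^{-\beta}+c_1(1-u)^{1-\beta},\qquad c_0=0\ \text{ unless }\operatorname{Re}\beta<1.$$

Positivity of $g$ near $u=1$ makes $\beta$ real. This gives the two forms of $q$. Comparing exponents, and using (5) and (12), gives the stated sets $Z$.

Finally, write $g=\sum_ic_i(1-u)^{a_i}$ with distinct exponents and nonzero coefficients. For general $\beta$,

$$G_\beta''=\sum_i\frac{c_i\,\Gamma(a_i+1)}{\Gamma(a_i+\beta-1)}(1-u)^{a_i+\beta-2}.$$

At a point of $Z$, each coefficient has a simple zero in $\beta$. Thus $\partial_\beta G_\beta''\not\equiv0$ there. Differentiating (12) and using injectivity proves the last assertion. ∎

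The third lemma uses Carleman's (1944) method of continuing two one-sided transforms into each other.

**Lemma 5 (Only these exponents occur).** *Let $\int_0^1|w|r^{d-1}dr<\infty$ and $|w(r)|\le Cr^2$ for $r\ge1$. Suppose that $\big(w(\lambda r)Y(\theta)\big)*q=0$ on $B$ for all $\lambda>0$ and all harmonics $Y$ of degree four. Then $w$ is a linear combination of the powers $r^{-s}$, $s\in Z$.*

*Proof.* For $\varphi\in C_c^\infty(B)$ and $Y$ of degree four, set

$$\zeta(r)=\int_{\mathbb S^{d-1}}Y(\theta)\,(q*\varphi)(r\theta)\,d\theta,\qquad L(s)=\int_0^2r^{d-s-1}\zeta(r)\,dr.$$

The function $q*\varphi$ is smooth and supported in $2B$, and $Y$ is orthogonal to polynomials of degree below four. Hence $\zeta(r)=O(r^4)$. So $L$ is holomorphic for $\operatorname{Re}s<d+4$ and bounded on closed vertical strips there.

The common zeros of all these $L$ in $-2\le\operatorname{Re}s<d$ form the set $Z$. By Lemma 4, $Z$ is finite, and at each of its points some $L$ has a simple zero.

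The hypothesis says that $\int_0^\infty w(\lambda r)\zeta(r)r^{d-1}dr=0$. Split this integral by setting

$$\psi(\lambda)=\int_0^{1/\lambda}w(\lambda r)\zeta(r)r^{d-1}dr=-\int_{1/\lambda}^\infty w(\lambda r)\zeta(r)r^{d-1}dr.$$

The first expression is $O(\lambda^{-d-4})$, and the second vanishes for $\lambda\le1/2$. Therefore $\Psi(s)=\int_0^\infty\psi(\lambda)\lambda^{s-1}d\lambda$ is also holomorphic for $\operatorname{Re}s<d+4$ and bounded on closed vertical strips there. Define

$$\mathcal M(s)=\int_0^1w\,r^{s-1}dr\quad(\operatorname{Re}s>d),\qquad\mathcal M(s)=-\int_1^\infty w\,r^{s-1}dr\quad(\operatorname{Re}s<-2).$$

Fubini's theorem gives $\Psi=L\mathcal M$ for $d<\operatorname{Re}s<d+4$ and for $\operatorname{Re}s<-2$. Choosing $L\not\equiv0$ continues $\mathcal M$ to one meromorphic function on $\mathbb C$.

The first formula for $\mathcal M$ is bounded, so there is no pole on $\operatorname{Re}s=d$. Since $L\mathcal M=\Psi$ for every $(\varphi,Y)$, all poles lie in $Z$ and are simple. The same two formulas applied to $r^{-\sigma}$ give $1/(s-\sigma)$. After subtracting a combination of the powers $r^{-\sigma}$, $\sigma\in Z$, from $w$, we may thus assume that $\mathcal M$ is entire.

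The function $\mathcal M$ is bounded outside the strip $-3<\operatorname{Re}s<d+1$. On the wider strip $-5<\operatorname{Re}s<d+3$, it is a quotient of bounded holomorphic functions. On the unit disc, a holomorphic quotient $f$ of this kind lies in the Nevanlinna class (Duren, 1970, Theorem 2.1), so $\log|f(z)|\le C/(1-|z|)$. Conformal mapping then gives

$$\log|\mathcal M(s)|\le Ce^{\pi|\operatorname{Im}s|/(d+8)}$$

on the narrower strip. That strip has width $d+4<d+8$, so the Phragmén–Lindelöf theorem bounds $\mathcal M$ there.

Thus $\mathcal M$ is constant. It tends to zero as $s\to+\infty$, so it vanishes. Uniqueness of the Laplace transform gives $w=0$. ∎

### A.4 Proof of Proposition 1

Let $\mathcal C$ be the open cone, and let $U=\{A:AA^\top\in\mathcal C\}$. This set is open and stable under $A\mapsto\lambda AO$ for $\lambda>0$ and $O\in O(d)$. Replacing $(\Phi,K)$ by $(\Phi_{A_0},K_{A_0})$ for some $A_0\in U$, we may assume $I\in U$. Condition (4) reads

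$$\Phi'(q/|\det A|)+K_A*q=P_A\quad\text{on }B_R,\qquad A\in U,\tag{13}$$

with $P_A$ quadratic. Applying $\Pi_4$ gives $(\Pi_4K_A)*q=0$ on $B_R$. Define

$$\mathcal V=\Big\{\int\chi(A)K_A\,dA:\ \chi\in C_c^\infty(U;\mathbb C)\Big\}.$$

Linear vector fields, dilations and averages over $O(d)$ all act on these integrals by changing $\chi$. Linear vector fields span every tangent space off the origin, so the elements of $\mathcal V$ are smooth there. Hence $\mathcal V$ is a dilation-invariant module of functions with at most quadratic growth. Each $f\in\mathcal V$ satisfies $(\Pi_4f)*q=0$ on $B_R$, and $K$ is an $L^1_{\rm loc}$ limit of elements of $\mathcal V$.

*The case $R=\infty$.* Choose a ball around zero on which $\hat q\ne0$. We use Wiener's division lemma in the convolution algebra $L^1((1+|x|)^2dx)$ (Reiter and Stegeman, 2000). It states that each Schwartz function with Fourier support compactly inside this ball equals $q*h$ for some $h$ in the algebra.

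It follows that the Fourier transform of $\Pi_4f$ vanishes on the ball, for every $f\in\mathcal V$. Dilation invariance gives $\Pi_4\mathcal V=0$. By Lemma 3, $K$ is quadratic, contrary to the hypothesis.

*The case $R=1$.* Put $E=x\cdot\nabla$ and $p(E)=\prod_{s\in Z}(E+s)$. Lemma 5 applies to every radial coefficient of degree four in $\mathcal V$, so $\Pi_4\,p(E)\mathcal V=0$. Since $E$ commutes with linear changes of variables, $p(E)\mathcal V$ is a module. By Lemma 3 it consists of quadratics. Passing to the limit, $p(E)K$ is an even quadratic on $\mathbb R^d\setminus\{0\}$, in the sense of distributions.

Since $K$ is not quadratic, $Z$ is nonempty. Lemma 4 then gives the form of $q$ and of $Z\subset(d-4,d)$. In particular $-2\notin Z$. Solving the Euler equation in $r$ yields

$$K=\sum_{s\in Z}|x|^{-s}\Omega_s(x/|x|)+\text{even quadratic},$$

with an additional multiple of $\log|x|$ if $0\in Z$. Each $\Omega_s$ is even and bounded, because $K$ is even and bounded on $1\le|x|\le4$. ∎

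### A.5 Proof of Theorem 2

Keep the notation of A.4. For neutral $h\in C_c^\infty(B_R)$ and small $|\varepsilon|$, the density $q+\varepsilon h$ has finite energy and lies on the fiber of $q$. Differentiating $\mathcal F_A(q+\varepsilon h)$ at zero gives (13), so Proposition 1 applies.

Put $s=d-2+2a$ and $\sigma=s+2$. In both cases of the proposition, $K=K_s+K_\sigma+\text{quadratic}$. Here $K_\sigma=0$ if $a\ge0$, and $K_s=0$ in case 2.

**Step 1: the radial equation.** By Lemmas 1 and 2, $(\Pi_0K_A)*q$ is quadratic on $B$. Since $|\det A|$ takes every positive value on $U$, equation (13) gives

$$\Phi'(\lambda g(u))=\alpha(\lambda)+\gamma(\lambda)(1-u),\qquad\lambda>0,\quad0\le u<1.$$

If $a>0$, letting $u\uparrow1$ shows that $\alpha=\Phi'(0^+)$. Hence $\Phi'(t)=\Phi'(0^+)+ct^{1/a}$, and $c\ge0$ by convexity.

If $a<0$, the same limit shows that $\alpha=\Phi'(\infty)$. Suppose that $\gamma(\lambda)\ne0$ for one $\lambda$. Then $\Phi'(t)-\Phi'(\infty)\sim ct^{1/a}$ as $t\to\infty$, with $c\neq0$. This forces $\gamma(\lambda)=c'\lambda^{1/a}$ for all $\lambda$, with $c'\ne0$. Setting $u=0$ gives $\Phi'(t)=\Phi'(\infty)+c''t^{1/a}$ for all $t>0$, with $c''\ne0$. Since $1/a<-1$, this is not integrable at zero, which contradicts continuity of $\Phi$. So $\Phi$ is linear.

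**Step 2: moving the edge.** Assume $a\le0$. Then either $\Phi$ is linear or $q$ is constant on $B$.

Let $q^\varepsilon$ be the law of $(1+\varepsilon)X$ with $X\sim q$, and let $\delta=(1+\varepsilon)^2-1$. Choose a radial $h\in C_c^\infty(B)$ with $\int h=0$ and $\int|x|^2h=\int|x|^2q$. For small $|\varepsilon|$, the density $q^\varepsilon-\delta h$ lies on the fiber of $q$. By (13),

$$\mathcal F_A(q^\varepsilon-\delta h)=\mathcal F_A(q^\varepsilon)-\delta\int P_Ah+o(\varepsilon)=\mathcal F_A(q^\varepsilon)-\int P_A(q^\varepsilon-q)+o(\varepsilon).$$

The explicit form of $K$ makes $\mathcal F_A(q^\varepsilon)$ differentiable in $\varepsilon$. The left side is minimal at $\varepsilon=0$, so

$$\mathcal F_A(q^\varepsilon)-\mathcal F_A(q)-\int P_A(q^\varepsilon-q)=o(\varepsilon).$$

For $\varepsilon<0$, the support of $q^\varepsilon$ lies in $B$, and we may substitute (13) for $P_A$:

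$$\int_B\big[\Phi_A(q^\varepsilon)-\Phi_A(q)-\Phi_A'(q)(q^\varepsilon-q)\big]+\tfrac12I_{K_A}(q^\varepsilon-q)=o(\varepsilon).\tag{14}$$

The function $q^\varepsilon-q$ is radial with zero mass. So only $\Pi_0K_A$ contributes to the last term, and its quadratic part contributes zero.

If $K_s$ is present, then $q$ is a pure power, and $(0,k_s,q)$ is exact by Theorem 1. Formula (14) for that triple gives $I_{k_s}(q^\varepsilon-q)=o(\varepsilon)$. We may therefore drop $K_s$ from (14).

Suppose $a=0$. Only the first integral in (14) remains. Its integrand is nonnegative, and equals $q\Phi_A'(q)-\Phi_A(q)$ on the shell $1+\varepsilon<|x|<1$. The shell has volume of order $|\varepsilon|$, so this constant vanishes. Varying $A$ gives $t\Phi'(t)=\Phi(t)$ for all $t>0$, and $\Phi$ is linear.

Suppose $a<0$. Then (14) becomes $c(A)\,I_{k_\sigma}(q^\varepsilon-q)=o(\varepsilon)$, where $c(A)$ is the mean of $K_\sigma\circ A$ on the unit sphere. Here $0<\sigma<d$, and the corresponding Abel order is $-a$. On the interval $(1+\varepsilon)^2<u<1$, the function $G_{-a}[q^\varepsilon]$ vanishes, while $G_{-a}[q]$ is bounded away from zero by (5). Formula (7) gives

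$$I_{k_\sigma}(q^\varepsilon-q)\ge c|\varepsilon|,\qquad c>0.$$

Hence $c(A)=0$ for every $A\in U$. Apply the second assertion of Lemma 3 to the module built from $K_\sigma$ as in A.4. It gives $K_\sigma=0$. Case 2 of Proposition 1 is now excluded, because $K$ is not quadratic.

**Step 3: the sign.** We have shown that $K=K_s+\text{quadratic}$, that $q\propto(1-|x|^2)_+^a$, and that $\Phi$ is as in Definition 2. Take a small neutral $h\in C_c^\infty(B)$ and $A=\lambda I$. Adding the minimality inequalities for $q+h$ and $q-h$ gives

$$\kappa C_h\lambda^{-d/a}+\lambda^{-s}I_{K_s}(h)\ge0,$$

where $C_h$ is independent of $\lambda$ and the first term is present only if $a>0$. In that case $d/a>d>s$. Letting $\lambda\to\infty$ therefore gives $I_{K_s}(h)\ge0$.

By scaling and density, this holds for every neutral Schwartz function $h$. In particular $\langle\hat K_s,\chi^2\rangle\ge0$ for every real, even $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Such squares are dense among nonnegative even test functions on that set, and $\hat K_s$ is even. Hence $K_s$ is repulsive.

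Finally, the density proportional to $(1-|x|^2)_+^a$ has covariance $I/(d+2a+2)=I/(s+4)$. Restoring identity covariance gives $R^2=s+4$, so the triple is matched of order $s$. ∎
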